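\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Asymptotic Proportionality in Computation Contests:\\
A Short Proof with the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computation contest, players search independently for one of $n$ solutions,
and the first to succeed takes the reward. Working with a continuum of
candidates, Zeng and Zuo proved that, for a fixed number of players, each winning
probability is within $\widetilde O(n^{-1})$ of the player's share of the
computational power. We give a proof of a few lines in the same model. Every
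player wins with probability at least $n/(n+1)$ times his share. Since the
probabilities sum to one, every gap is at most $1/(n+1)$, however many players
there are. The order $n^{-1}$ is optimal for any fixed powers that are not all
equal. We also prove the Matthew effect and pooling equilibrium theorems of Zeng
and Zuo for every $n$.
\end{abstract}

\section{Introduction}

A computation contest is a race of brute force searches. Each player goes through
a common list of candidates, in his own random order and at a speed given by his
computational power, until someone meets a solution. \citet{ZZ} proposed this
model with the mining of Bitcoin \citep{Nak} as the leading example.

Because a player never tests a candidate twice, his search is not memoryless, and
his winning probability need not equal his share of the power. With one solution
and shares $1/3$ and $2/3$, for instance, the probabilities are $1/4$ and $3/4$.
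Zeng and Zuo showed that the bias always favors the stronger player, which is the
\emph{Matthew effect}. Their main technical result, Theorem~11 in the arXiv
version, says that the bias fades as the number $n$ of solutions grows. For a
fixed number $m$ of players with powers $x_1,\dots,x_m$, the winning
probabilities satisfy
\begin{equation}\label{eq:ZZ}
  \left|p_i-\frac{x_i}{x_1+\dots+x_m}\right|=\widetilde O(n^{-1}).
\end{equation}

Their proof estimates an $m$-dimensional integral. It splits the domain into a
core and a tail, applies Taylor expansions on the core and an exponential bound
on the tail, and compares the volumes of $m$ simplices. This takes four lemmas
and gives the error $O(n^{-1}(\ln n)^{m+2})$.

All of these steps can be dropped. A lower bound on the winning probabilities is
enough, because the lower bounds for a player's opponents give an upper bound for
the player himself. The lower bound, in turn, needs only the inequality
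$(1-u)(1-v)\ge 1-u-v$ for $u,v\ge0$.

\subsection{Our contribution}

All results concern the continuous model in which Zeng and Zuo prove their
theorems (Section~\ref{sec:prelim}), and they hold for every $n\ge1$.
\begin{itemize}
  \item We give a short proof of \eqref{eq:ZZ} with right-hand side $1/(n+1)$
        (Theorem~\ref{thm:main}). The bound has no logarithmic factor and does
        not depend on the number of players or on their powers.
  \item The same inequality makes the Matthew effect quantitative
        (Theorem~\ref{thm:matthew}). For fixed powers that are not all equal, the
        largest gap therefore has order exactly $n^{-1}$
        (Corollary~\ref{cor:rate}).
  \item To cover the remaining principal result of \citet{ZZ}, we prove their
        equilibrium theorem for pools that split rewards proportionally
        (Theorem~\ref{thm:nash}). They prove it for $n=1$ and assert the
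        extension to larger $n$. The proof of \eqref{eq:ZZ} does not use this
        part.
\end{itemize}

\subsection{Related work}

The model, the pool choosing game and the original forms of the three theorems
are due to \citet{ZZ}, whose core-tail decomposition follows \citet{LY}. Theirs
is the only published proof of \eqref{eq:ZZ} that we know. They also express
$p_i$ as a one-dimensional integral (their Theorems~1 and~9), although they do
not use it for \eqref{eq:ZZ}. We rederive this formula and apply the classical
Weierstrass product inequality to it. Here that inequality says that independent
searchers are no faster than a coordinated pool, an idea that also underlies
their Observation~5.

The limit in \eqref{eq:ZZ} without a rate follows from two textbook facts: the
rescaled minimum of $n$ uniform variables is asymptotically exponential, and
exponential races are won in proportion to the rates. Total variation estimates
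for sample extremes (see \citealp{Reiss}), applied to each player, would turn
this into an error $O(m/n)$. Our argument uses no exponential approximation and
does not lose the factor $m$.

\citet{Huang} meet the case $n=1$ in single-lottery proof of stake. They compute
the winning probabilities by the same conditioning, and show that one of two
miners almost surely ends up with a monopoly when rewards compound. \citet{SS}
study a different source of the Matthew effect, namely blockchain forks. Our
proofs do not rely on any result from these works.

\section{Preliminaries}\label{sec:prelim}

There are $m\ge2$ players and $n\ge1$ solutions. As in the analysis of
\citet[Sections~3 and~5]{ZZ}, positions in a search order are real numbers in
$[0,1]$, and the contest is as follows.
\begin{itemize}
  \item In the order of player $i$, the solutions occupy $n$ independent uniform
        positions. The first of them, $t_i$, satisfies $\Pr[t_i>t]=(1-t)^n$ for
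        $t\in[0,1]$.
  \item The variables $t_1,\dots,t_m$ are independent.
  \item Player $i$ has computational power $x_i>0$ and finishes at time
        $\tau_i=t_i/x_i$. The earliest finisher receives a reward of $1$.
\end{itemize}
Let $p_i$ be the probability that player $i$ wins. Ties have probability zero, so
$p_1+\dots+p_m=1$. Scaling all powers by a common factor does not change the
winner, so we assume throughout that
\[
  x_1+\dots+x_m=1 \qquad\text{and}\qquad x_1\le\dots\le x_m .
\]
Thus $x_i$ is the \emph{share} of player $i$. We call $p_i/x_i$ his
\emph{efficiency}.

\paragraph{Pooling}
A pool enters the contest as one contestant whose power is the total power of its
members. Its reward is divided among them in proportion to their powers.

\section{Asymptotically Proportional Winning Probabilities}

\subsection{Warmup: two players}

With two players, conditioning on the finishing time of player $1$ gives
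\[
  \frac{p_1}{x_1}=n\int_0^{1/x_2}(1-x_1s)^{n-1}(1-x_2s)^n\ud s .
\]
As $x_1\to0$, this tends to $n\int_0^1(1-s)^n\ud s=n/(n+1)$. The next theorem
says that a tiny player facing a single opponent is the worst case. In
particular, its constant $n/(n+1)$ cannot be increased for any $n$.

\subsection{$m$ players}

\begin{theorem}[Asymptotically Proportional]\label{thm:main}
  For all $m\ge2$, $n\ge1$ and positive shares $x_1,\dots,x_m$ summing to $1$,
  every player $i$ satisfies
  \[
    \frac{n}{n+1}\,x_i\;\le\;p_i\;\le\;x_i+\frac{1-x_i}{n+1}.
  \]
  In particular, $|p_i-x_i|\le 1/(n+1)$, and $p_i\to x_i$ as $n\to\infty$.
\end{theorem}

\begin{proof}
  Put $\pi(s)=\prod_{j=1}^m(1-x_js)$. The contest is over by time $1/x_m$. At an
  earlier time $s$, the density of $\tau_i$ is $nx_i(1-x_is)^{n-1}$, and each
  opponent $j$ is still searching, independently, with probability $(1-x_js)^n$.
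  Hence\footnote{After the substitution $z=x_ms$, this is Theorem~9 of
  \citet{ZZ}, with a factor $n$ restored that is missing from the arXiv
  statement.}
  \begin{equation}\label{eq:p}
    p_i=nx_i\int_0^{1/x_m}\frac{\pi(s)^n}{1-x_is}\ud s .
  \end{equation}
  Repeated use of $(1-u)(1-v)\ge1-u-v$ for $u,v\in[0,1]$ gives
  \begin{equation}\label{eq:W}
    \pi(s)\ge 1-(x_1+\dots+x_m)s=1-s \qquad (0\le s\le1).
  \end{equation}
  In \eqref{eq:p}, the integrand is nonnegative, the denominator is at most $1$,
  and the upper limit is at least $1$. Therefore
  \[
    p_i\ge nx_i\int_0^1(1-s)^n\ud s=\frac{n}{n+1}\,x_i .
  \]
  Applying this to the opponents of player $i$, we get
  \[
    p_i=1-\sum_{j\ne i}p_j\le 1-\frac{n}{n+1}(1-x_i)=x_i+\frac{1-x_i}{n+1}.
    \qedhere
  \]
\end{proof}

This completes the proof of \eqref{eq:ZZ}.

\subsection{The Matthew Effect}

Zeng and Zuo obtain the Matthew effect (their Theorem~2) by comparing the
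integrands of two players. Adding \eqref{eq:W} to their comparison bounds the
size of the effect from below.

\begin{theorem}[The Matthew Effect]\label{thm:matthew}
  For every $n\ge1$ and any two players with shares $x_i\le x_j$,
  \[
    \frac{p_j}{x_j}-\frac{p_i}{x_i}\ge\frac{n}{(n+1)(n+2)}\,(x_j-x_i).
  \]
  The two efficiencies coincide exactly when $x_i=x_j$.
\end{theorem}

\begin{proof}
  By \eqref{eq:p},
  \[
    \frac{p_j}{x_j}-\frac{p_i}{x_i}
    =n(x_j-x_i)\int_0^{1/x_m}\frac{s\,\pi(s)^n}{(1-x_is)(1-x_js)}\ud s .
  \]
  By \eqref{eq:W}, the integral is at least
  $\int_0^1 s(1-s)^n\ud s=\frac1{(n+1)(n+2)}>0$.
\end{proof}

\begin{corollary}\label{cor:rate}
  For fixed shares that are not all equal, $p_m-x_m=\Theta(n^{-1})$.
\end{corollary}

\begin{proof}
  Theorem~\ref{thm:main} gives the upper bound. For the lower bound, take $j=m$
  in Theorem~\ref{thm:matthew}, multiply by $x_ix_m$ and sum over $i$:
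  \[
    p_m-x_m\ge\frac{n}{(n+1)(n+2)}\sum_{i=1}^m x_ix_m(x_m-x_i).
  \]
  The sum is positive and does not depend on $n$.
\end{proof}

\section{Pooling Incentives}

We turn to the equilibrium theorem, Theorem~4 of \citet{ZZ}, with an arbitrary
number of solutions.

\begin{definition}[Pool choosing game]
  Each player names one of the pools $\mathcal P_1,\dots,\mathcal P_m$, or plays
  $\bot$ and competes alone. His utility is his expected reward in the resulting
  contest.
\end{definition}

\begin{theorem}[Nash Equilibrium]\label{thm:nash}
  Let $n\ge1$. If the largest share satisfies $x_m\le1/2$, then
  $(\mathcal P_1,\dots,\mathcal P_1)$ is a Nash equilibrium of the pool choosing
  game. If $x_m\ge1/2$, then $(\mathcal P_1,\dots,\mathcal P_1,\bot)$ is one.
\end{theorem}

\subsection{Incentive Analysis}

The efficiencies, weighted by the shares, average to $1$. So when there are two
contestants, Theorem~\ref{thm:matthew} shows that the weaker one wins with
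probability at most his share, and the stronger one with probability at least his
share. This will settle every deviation except those that create a third
contestant. For these we use the following lemma, proved in
Section~\ref{sec:missing}.

\begin{lemma}\label{lem:merge}
  Let $n\ge1$, and let $a,b,c>0$ satisfy $a+b+c=1$ and $d:=a+b\le c$. Let $p$ and
  $p'$ be the winning probabilities of the first contestant when the shares are
  $(a,b,c)$ and $(d,c)$, respectively. Then $p/a\le p'/d$.
\end{lemma}

\subsection{Equilibrium Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
  Naming an empty pool has the same effect as playing $\bot$. So the only
  deviations to examine are leaving $\mathcal P_1$ and joining it.

  Suppose that $x_m\le1/2$ and everyone is in $\mathcal P_1$. Player $i$ earns
  $x_i$. If he leaves, he faces a single opponent of share $1-x_i\ge x_i$ and
  earns at most $x_i$.

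  Now suppose that $x_m\ge1/2$ and only player $m$ stays out. He earns at least
  $x_m$, and would earn exactly $x_m$ by joining. It remains to consider a player
  $i<m$ who leaves. If $m=2$, this changes nothing. Otherwise, apply
  Lemma~\ref{lem:merge} with $a=x_i$, $b=1-x_i-x_m$ and $c=x_m$. He earns $ap'/d$
  by staying and $p\le ap'/d$ by leaving.
\end{proof}

\section{Missing Proof}\label{sec:missing}

\paragraph{Proof idea of Lemma~\ref{lem:merge}}
For $n=1$, the two integrands from \eqref{eq:p} can be compared pointwise, as in
Lemma~8 of \citet{ZZ}. For $n\ge2$ this can fail, for example near $s=1/c$ when
$c=d$. We instead write the efficiency of the pool as the mean of a nonincreasing
function of the duration of the contest, and use the fact that pooling shortens
the contest.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
  For $0\le s<1/c$, define
  \[
    F(s)=(1-as)(1-bs)(1-cs),\qquad G(s)=(1-ds)(1-cs),\qquad
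    r(s)=\frac{1-cs}{1-2cds}.
  \]
  The durations $T$ and $T'$ of the two contests satisfy $\Pr[T>s]=F(s)^n$ and
  $\Pr[T'>s]=G(s)^n$. Since $F\ge G\ge0$, the duration $T$ stochastically
  dominates $T'$. Since $d\le1/2$, the denominator $1-2cds=-G'(s)$ is positive,
  and $r'(s)=c(2d-1)/(1-2cds)^2\le0$. Hence $\E\,r(T)\le\E\,r(T')$.

  Next, $-F'(s)=1-2(ab+cd)s+3abcs^2$. Using $a+b+c=1$, we obtain
  \[
    -F'(s)-(1-bs)(1-2cds)=bs\bigl[(1-2a)(1-cs)+(c-b)cs\bigr]\ge0,
  \]
  because $a\le1/2$ and $b\le c$. Multiplying by $r(s)>0$ gives
  $(1-bs)(1-cs)\le -F'(s)r(s)$. We also have $1-cs=-G'(s)r(s)$. The densities of
  $T$ and $T'$ are $-nF^{n-1}F'$ and $-nG^{n-1}G'$, so \eqref{eq:p} yields
  \begin{align*}
    \frac pa&=n\int_0^{1/c}F(s)^{n-1}(1-bs)(1-cs)\ud s\;\le\;\E\,r(T)\\
    &\le\;\E\,r(T')=n\int_0^{1/c}G(s)^{n-1}(1-cs)\ud s=\frac{p'}{d}. \qedhere
  \end{align*}
\end{proof}

\end{document}
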